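# Compressive Embeddings Based on Small Dictionaries of Random Modulations and Permutations

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work studies the compressive image sensor of Benjilali, Guicquero, Jacques and Sicard, in which each of $s$ snapshots modulates, permutes and adds the rows of an image of width $n_c$. We allow the row patterns to be drawn independently from any centered, finitely supported law of isometries, and we bound the distortion through two second-moment parameters of that law. Put $\ell=\log(2d/\delta)$. The original sensor preserves any fixed $d$-dimensional subspace, with distortion $t\le1$ and probability $1-\delta$, once $s\ge C\ell/t$ and $sn_c\ge C(d+\ell)/t^2$. These are the Nelson–Nguyen parameters, recently established for independent hashing of every pixel. We show that they also hold for a fixed, non-explicit dictionary of only $O(n_c\log^4n_c)$ modulated cyclic shifts. When $n_c$ is a power of two, $2n_c^2$ explicit patterns suffice for subspaces and $2n_c$ suffice for the Johnson–Lindenstrauss lemma. Conversely, $\Omega(n_c)$ patterns are necessary to reach this number of measurements for arbitrarily tall images and $\delta\le e^{-6}$.**

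***Index Terms*—Compressive sensing, random permutations, random modulations, Johnson–Lindenstrauss lemma, subspace embedding, hypercontractivity.**

## I. INTRODUCTION

Compressive Sensing (CS) replaces an image by a few random linear measurements. When they preserve Euclidean distances, inference can run on them without reconstruction. On an image sensor, the readout restricts the choice of the random matrix: pixels arrive one row at a time, and every way of routing a row must be wired and addressed.

Benjilali *et al.* [1] proposed a scheme adapted to this constraint. During a snapshot, each of the $n_r$ rows of the image is multiplied by random signs, randomly permuted, and added to $n_c$ accumulators. Thus $s$ snapshots give $m=sn_c$ measurements. We ask how many snapshots, measurements and distinct row patterns a stable embedding requires.

### A. Mathematical Concepts Related to Embeddings

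We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|W\|_{L^q}=(\mathbb E\|W\|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

*Definition 1:* The distortion of a matrix $\Phi$ on a subspace $\mathcal V$ is
$$D(\mathcal V)=\max_{u\in\mathcal V,\ \|u\|=1}\big|\|\Phi u\|^2-1\big|.$$
A random $\Phi$ is a $(t,\delta,d)$-embedding if $\mathbb P(D(\mathcal V)>t)\le\delta$ for every fixed $\mathcal V$ of dimension $d$.

The case $d=1$ gives the Johnson–Lindenstrauss Lemma (JLL) [2] by a union bound. For matrices with $m$ rows and $s$ nonzero entries per column, the benchmark is given by the *Nelson–Nguyen conditions*
$$s\ge \frac{C\ell}{t},\qquad m\ge \frac{C(d+\ell)}{t^2},\qquad \ell=\log\frac{2d}{\delta},\tag{1}$$
where $0<t\le1$ and $0<\delta<1$.

### B. Related Prior Works

For a unit image $u$ with $r$ nonzero rows, the concentration inequality of [1] is
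$$\mathbb P\big(|\|\Phi u\|^2-1|>t\big)\le2\exp\big(-st^2/(2r^2)\big).\tag{2}$$
For a full image it requires more snapshots than rows, so it certifies no compression. Lemma 2 of [1] is stated with $m$ in place of $s$ in the exponent. Section V-B shows that this stronger form cannot hold.

More is known when every coordinate receives its own independent sign and destination in each of $s$ blocks. Kane and Nelson [3] proved that (1) suffices for this matrix, now called SparseStack, when $d=1$. Nelson and Nguyen [4] conjectured the same for all $d$. Cohen [5] came within a logarithmic factor and gave a trade-off between $m$ and $s$. Chenakkod, Dereziński and Dong [6] narrowed the gap, and Tropp [7] obtained the lower distortion bound for a complex version. Heidary [8] then proved the conjecture for fully independent SparseStack. Hashing is also known to need less sparsity on well-spread vectors [9], [10].

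The proof in [8] begins with a coupling to a matrix with independent entries. This step does not apply to a small dictionary, where the destination of one pixel may determine the routing of its whole row. The general comparison theorems of [7], [11] allow dependent entries, but their error terms involve a bound on each summand, and a single snapshot can have a large norm. Structured sketches have also been designed for GPUs [12], with an analysis that invokes the hashing bound of [3].

From [8] we take the idea of viewing the Gram error as a multiplication operator on a graded product space. A related treatment of matrix concentration appears in [13]. The substitution of Gaussian variables for an orthonormal basis comes from the invariance principle [14]. Our additional step identifies the main part of the operator with a compression of a Gaussian multiplication operator. Hypercontractivity and a net argument then bound it for an arbitrary covariance.

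Small families of isometries that spread out every vector are known in quantum information as randomizing maps [15]–[17]. The dictionaries below build on that idea.

### C. Contributions

The main contributions are the following:

1) an **embedding theorem for every centered, finitely supported pattern law**, which contains the theorem of [8] up to constants and removes the dependence on $r$ from (2) (Sections II and III);
2) **small dictionaries** that attain (1) with $\log_2n_c+O(\log\log n_c)$ random bits per row and snapshot, or with $\log_2n_c+1$ bits for the JLL when $n_c$ is a power of two, whereas the models of [1] and [8] use order $n_c\log n_c$ bits for the same pixels (Section IV);
3) a **converse** showing that both second-moment conditions, and $\log_2n_c-O(1)$ bits, are necessary for arbitrarily tall images and small $\delta$ (Section V-A);
4) the **order of the tail exponent and the exact worst-case moments** for the matrix of [1] (Sections V-B and V-C).

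## II. CS SCHEME

### A. Mathematical Model

An image is a vector $u=(u_1,\dots,u_{n_r})$ whose rows belong to a nonzero subspace $\mathcal R\subseteq\mathbb R^{n_c}$, with $n_c\ge2$. Unless stated otherwise, $\mathcal R=\mathbb R^{n_c}$.

*Definition 2:* A *pattern law* is the law of a random linear isometry $Q:\mathcal R\to\mathbb R^{n_c}$ that takes finitely many values and satisfies $\mathbb EQ=0$. Its support is its *dictionary*.

Given independent copies $Q_{ij}$ of $Q$, the sensing matrix is defined by
$$\Phi u=\frac1{\sqrt s}\Big(\sum_{j=1}^{n_r}Q_{ij}u_j\Big)_{1\le i\le s}\in\mathbb R^m.\tag{3}$$
For $y\in\mathcal R$, put $\Sigma(y)=\mathbb E[(Qy)(Qy)^\top]$. The two parameters of the law are
$$\sigma=\max_{\|y\|=1}\|\Sigma(y)\|_F,\qquad \rho=\max_{\|y\|=1}\|\Sigma(y)\|.$$
For unit $y$, the matrix $\Sigma(y)$ is positive semidefinite with trace one. Hence
$$1/n_c\le\sigma^2\le\rho\le\sigma\le1.\tag{4}$$

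The matrix of [1] corresponds to a uniform signed permutation $Q$. Then $\Sigma(y)=\|y\|^2I/n_c$, so $\sigma^2=\rho=1/n_c$. Restricting this law to $\mathcal R=\operatorname{span}(e_1)$ gives SparseStack.

### B. Compressive Embedding

For a $d$-dimensional subspace $\mathcal V\subseteq\mathcal R^{n_r}$, let
$$\nu=\max_j\ \max_{u\in\mathcal V,\ \|u\|=1}\|u_j\|^2\le1$$
be the largest share of energy that one row can carry. Define
$$g(k)=\sigma\sqrt{\frac{d+k}s}+\rho\,\frac{d+k}s,\qquad \lambda(k)=\frac{\min(k,\nu k^2)}s,$$
$$\Delta(\lambda,g)=\frac{\lambda}{\log(1+\lambda/g)}.$$
The function $\Delta$ is increasing in both arguments and homogeneous of degree one. It satisfies $g\le\Delta\le g+\lambda$, because $x/(1+x)\le\log(1+x)\le x$.

***Theorem 1:*** For every pattern law, every $d$-dimensional $\mathcal V\subseteq\mathcal R^{n_r}$ and every $0<\delta<1$, with probability at least $1-\delta$,
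$$D(\mathcal V)\le C\Delta\big(\lambda(\ell),g(\ell)\big)\le C\left(\sigma\sqrt{\frac{d+\ell}s}+\rho\,\frac{d+\ell}s+\frac{\min(\ell,\nu\ell^2)}s\right).$$

The proof is given in Section III. A first consequence is immediate.

***Corollary 1:*** For $0<t\le1$, the matrix $\Phi$ is a $(t,\delta,d)$-embedding whenever
$$s\ge C\left[\frac\ell t+(d+\ell)\Big(\frac{\sigma^2}{t^2}+\frac\rho t\Big)\right].\tag{5}$$
In particular, (1) suffices for every pattern law with $\rho=O(1/n_c)$.

For such a law, Theorem 1 also covers the single snapshot used in the simulations of [1]. It gives distortion $t$ with $s=1$ on any subspace with $\nu\le ct/\ell^2$, provided $n_c\ge C(d+\ell)/t^2$.

The next statement replaces (2).

***Corollary 2:*** For every pattern law, every unit image $u$ and $0<t\le1$,
$$\mathbb P\big(|\|\Phi u\|^2-1|>t\big)\le2\exp\big(-cst\log(1+t/\sigma^2)\big).\tag{6}$$
Consequently, all squared distances among $k$ fixed images are preserved within a factor $1\pm t$ with probability at least $1-k^2\exp(-cst\log(1+t/\sigma^2))$.

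*Proof:* Put $y=t/\sigma^2$, $\Lambda=\log(1+y)$ and $x=\eta^2t\Lambda$, where $0<\eta\le1$ is a constant. Apply Theorem 1 with $d=1$ and $\ell=sx$. We may assume $\ell>\log2$, since otherwise (6) with $c=\eta^2$ is trivial.

We have $\lambda(\ell)\le x$ and, by (4), $g(\ell)\le g':=3\sigma(\sqrt x+x)$. Since $t\le1$,
$$x/g'\ge\eta w/6,\qquad w=\sqrt{y\min(\Lambda,1)}.$$
Moreover, $\log(1+w)\ge\Lambda/2$. For $\Lambda\ge1$ this follows from $(1+\sqrt y)^2\ge1+y$, and for $\Lambda<1$ from $w\ge\Lambda$.

By concavity, $\log(1+x/g')\ge\eta\Lambda/12$. Thus $\Delta(x,g')\le12\eta t$, and a small $\eta$ gives (6). The last claim is a union bound over pairs. ∎

## III. PROOF OF THE EMBEDDING THEOREM

Identify $\mathcal V$ isometrically with $\mathbb R^d$, and let $V_jx$ be row $j$ of the image with coordinates $x$. Then $\sum_jV_j^\top V_j=I_d$ and $\|V_j\|^2\le\nu$.

Call a pair $\alpha=(i,j)$ a *site*. Let $X_\alpha$ be the $m\times d$ matrix whose $i$th block is $Q_{ij}V_j/\sqrt s$ and whose other blocks vanish. These matrices are independent and centered, and $\sum_\alpha X_\alpha^\top X_\alpha=I_d$. Therefore
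$$D(\mathcal V)=\|Z\|,\qquad Z=\sum_{\alpha\ne\beta}X_\alpha^\top X_\beta.$$

Let $G_\alpha$ be independent centered Gaussian matrices whose entries have the same covariances as those of $X_\alpha$. A set of sites used as a subscript denotes summation, as in $X_S=\sum_{\alpha\in S}X_\alpha$.

### A. Deterministic and Gaussian Estimates

*Lemma 1:* Let $S,J,K$ be sets of sites with $J\cap K=\emptyset$, let $M$ be a fixed $m\times d$ matrix, and let $q\ge1$. Then
$$\|X_S\|^2\le\lambda(|S|)\quad\text{for every realization},\tag{7}$$
$$\|G_J^\top G_K\|_{L^q}\le Cg(q),\qquad \|M^\top G_K\|_{L^q}\le C\|M\|\sqrt{g(q)}.\tag{8}$$

*Proof:* Put $S_i=\{j:(i,j)\in S\}$. For unit $x$, Cauchy–Schwarz gives
$$\|X_Sx\|^2\le\frac1s\sum_i|S_i|\sum_{j\in S_i}\|V_jx\|^2\le\frac{|S|}s\min(1,\nu|S|),$$
which is (7).

For unit $x$, the covariance $\Gamma$ of $G_Jx$ is block diagonal, with blocks $s^{-1}\sum_{j:(i,j)\in J}\Sigma(V_jx)$. Hence $\|\Gamma\|\le\rho/s$ and $\|\Gamma\|_F^2\le\sigma^2/s$. The same holds for the covariance $\Gamma'$ of $G_Kx'$, for unit $x'$.

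Write $G_Jx=\Gamma^{1/2}\gamma$ with $\gamma$ standard Gaussian. Conditionally on $\gamma$, the variable $\langle G_Jx,G_Kx'\rangle$ is centered Gaussian with standard deviation $\|\Gamma'^{1/2}\Gamma^{1/2}\gamma\|$. The matrix $\Gamma'^{1/2}\Gamma^{1/2}$ has Frobenius norm at most $\sigma/\sqrt s$ and spectral norm at most $\rho/s$. By (A2) in the Appendix,
$$\|\langle G_Jx,G_Kx'\rangle\|_{L^{d+q}}\le Cg(q).$$
Similarly, $\langle Mx,G_Kx'\rangle$ is Gaussian with variance at most $\|M\|^2\rho/s$, so its $L^{d+q}$ norm is at most $C\|M\|\sqrt{g(q)}$.

Finally, (A1) shows that every random $d\times d$ matrix $W$ satisfies
$$\|W\|_{L^q}\le\|W\|_{L^{d+q}}\le2\cdot81^{d/(d+q)}\max_{\|x\|=\|x'\|=1}\|x^\top Wx'\|_{L^{d+q}}.$$
This proves (8). ∎

### B. Splitting the Multiplication Operator

For each site, choose an orthonormal basis $\chi_{\alpha,0}=1,\chi_{\alpha,1},\dots$ of the real functions of $Q_\alpha$. The products $\prod_\alpha\chi_{\alpha,a_\alpha}$ form an orthonormal basis of the functions of all the patterns. The *support* of such a product is $\{\alpha:a_\alpha\ne0\}$.

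Let $\mathcal H_k$ be the span, with vector coefficients, of the products whose support has at most $k$ sites. It carries the $L^2$ norm, and $\mathcal H_0$ consists of the constants. Random matrices act on vector-valued functions by pointwise multiplication.

*Lemma 2:* Let $J,K$ partition the sites. Multiplication by
$$Z^{J}=X_J^\top X_K+X_K^\top X_J$$
is a sum $A+B$ of two operators such that $A\mathcal H_k\subseteq\mathcal H_{k+2}$, $B\mathcal H_k\subseteq\mathcal H_k$ and $B\mathcal H_0=\{0\}$. For $k\ge1$,
$$\|A|_{\mathcal H_k}\|\le C\big(g(k)+\sqrt{\lambda(k)g(k)}\big),\qquad\|B|_{\mathcal H_k}\|\le2\lambda(k).$$

*Proof:* Expand $X_\alpha=\sum_{a\ge1}\chi_{\alpha,a}X_{\alpha,a}$. We may realize the Gaussian matrices as $G_\alpha=\sum_{a\ge1}\gamma_{\alpha,a}X_{\alpha,a}$, with independent standard Gaussians $\gamma_{\alpha,a}$. Put $\gamma_{\alpha,0}=1$. The linear map
$$T:\ \prod_\alpha\chi_{\alpha,a_\alpha}\longmapsto\prod_\alpha\gamma_{\alpha,a_\alpha}$$
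is an $L^2$ isometry. It sends $\mathcal H_k$ to polynomials of degree at most $k$.

Let $E_\alpha$ denote averaging over $Q_\alpha$, and define
$$L_\alpha=T^*G_\alpha T,\qquad N_\alpha=(1-E_\alpha)X_\alpha(1-E_\alpha).$$
Both operators involve only the variable at site $\alpha$. If $a=0$ or $b=0$, then
$$\mathbb E[\gamma_{\alpha,a}\gamma_{\alpha,b}G_\alpha]=\mathbb E[\chi_{\alpha,a}\chi_{\alpha,b}X_\alpha].$$
If $a,b\ge1$, the left side vanishes and the right side is the matrix element of $N_\alpha$. Thus $X_\alpha=L_\alpha+N_\alpha$.

Set $B=N_J^*N_K+N_K^*N_J$. Then $A=Z^J-B$ is the sum of
$$L_J^*L_K,\qquad N_J^*L_K,\qquad N_K^*L_J$$
and their adjoints. Each $L_\alpha$ or $L_\alpha^*$ changes the size of a support by one. Each $N_\alpha$ or $N_\alpha^*$ preserves supports and annihilates constants. This gives the stated inclusions. It remains to bound three kinds of terms.

*1) Terms without $L$.* For $R\subseteq J$, consider the mutually orthogonal projections
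$$P^R=\prod_{\alpha\in R}(1-E_\alpha)\prod_{\alpha\in J\setminus R}E_\alpha,$$
whose sum is the identity. The definition of $N_\alpha$ gives
$$N_J=\sum_{R\subseteq J}P^RX_RP^R.\tag{9}$$
On $\mathcal H_k$ only sets with $|R|\le k$ contribute. By (7), both $N_J$ and $N_J^*$ have norm at most $\sqrt{\lambda(k)}$ there. The same holds for $K$, which proves the bound on $B$.

*2) Terms without $N$.* Let $W$ be a matrix depending on the Gaussian variables, and let $F\in\mathcal H_k$. Hölder's inequality and hypercontractivity (A3) give
$$\|W\,TF\|_{L^2}\le\|W\|_{L^{2k+2}}\|TF\|_{L^{2+2/k}}\le e\,\|W\|_{L^{2k+2}}\|F\|_{L^2}.\tag{10}$$
The map $T$ is a tensor product over sites, and $J,K$ are disjoint. Hence $L_J^*L_K=T^*G_J^\top G_KT$. By (8) and (10), its norm on $\mathcal H_k$ is at most $Cg(k)$. The same holds for $L_K^*L_J$.

*3) Mixed terms.* The operator $L_K$ commutes with every $P^R$. For $F\in\mathcal H_k$, equation (9) therefore gives
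$$\|N_J^*L_KF\|_{L^2}^2\le\sum_{R\subseteq J,\ |R|\le k}\|X_R^\top L_KP^RF\|_{L^2}^2.$$
Fix $R$ and condition on the patterns in $J$. Then $X_R$ is a fixed matrix $M$ with $\|M\|^2\le\lambda(k)$. As a function of the patterns in $K$, $P^RF$ has supports of size at most $k$. Apply (10) in those variables with $W=M^\top G_K$, use (8), and average over the patterns in $J$. This yields
$$\|X_R^\top L_KP^RF\|_{L^2}^2\le C\lambda(k)g(k)\|P^RF\|_{L^2}^2.$$
Summing over $R$ bounds $N_J^*L_K$ on $\mathcal H_k$ by $C\sqrt{\lambda(k)g(k)}$.

The adjoint maps $\mathcal H_k$ into $\mathcal H_{k+1}$, so by duality it satisfies the same bound with $k+1$ in place of $k$. This changes only the constant. Exchanging $J$ and $K$ handles the remaining terms. ∎

### C. Moment Bound

*Proof of Theorem 1:* Let $p=\lceil\ell\rceil\le2\ell$. Abbreviate $\lambda=\lambda(p)$, $g=g(p)$, $\Lambda=\log(1+\lambda/g)$ and $\Delta=\lambda/\Lambda$.

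Fix a partition $J,K$ and a constant unit vector $x$. Expand $(Z^J)^px=(A+B)^px$ into $2^p$ words. The word $B^p$ contributes zero.

In a word containing $h\ge1$ letters $A$, every factor acts on an element of $\mathcal H_{2h}$. Put $z=\lambda h/p$, so that $\lambda(2h)\le4z$ and $g(2h)\le2g$. By Lemma 2, the contribution of this word has norm at most
$$C^p(g+\sqrt{zg})^hz^{p-h}.$$

We claim that $(g+\sqrt{zg})^hz^{p-h}\le(3\Delta)^p$. If $z\le\Delta$, this follows from $g\le\Delta$. Otherwise write $z=y\Delta$ with $y>1$. Then $h=py/\Lambda$ and
$$\frac gz\le\frac g\Delta=\frac\Lambda{e^\Lambda-1}\le e^{-\Lambda/2}.$$
Consequently,
$$(g+\sqrt{zg})^hz^{p-h}\le(2z)^p(g/z)^{h/2}\le\big(2\Delta ye^{-y/4}\big)^p\le(3\Delta)^p.$$

Summing over words, and then over the standard basis of $\mathbb R^d$, gives
$$\mathbb E\operatorname{tr}(Z^J)^{2p}=\sum_{a=1}^d\|(Z^J)^pe_a\|_{L^2}^2\le d(C\Delta)^{2p}.$$
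If $J$ is a uniformly random set of sites, then $Z=2\,\mathbb E_JZ^J$. The function $\operatorname{tr}(\cdot)^{2p}$ is convex on symmetric matrices, so $\mathbb E\operatorname{tr}Z^{2p}\le d(C\Delta)^{2p}$ as well. Markov's inequality gives
$$\mathbb P(\|Z\|>eC\Delta)\le de^{-2p}\le\delta.$$
Since $p\le2\ell$, we have $\Delta\le4\Delta(\lambda(\ell),g(\ell))$, which completes the proof. ∎

## IV. PROPOSED PATTERN DICTIONARIES

Theorem 1 reduces the design of a dictionary to a second-moment computation.

***Theorem 2:*** There are pattern laws with the parameters of Table I. In particular:

- Dictionaries A, C and D give $(t,\delta,d)$-embeddings under (1).
- Dictionary B does so when $t\le n_c^{-1/2}$ or $d\le2\ell\sqrt{n_c}$, which includes $d=1$.
- All four satisfy (6) with exponent $cst\log(1+tn_c)$.

**TABLE I. Pattern laws and their parameters**

| Dictionary | Restriction | Patterns | $\sigma^2$ | $\rho$ |
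|---|---|---|---|---|
| All signed permutations [1] | none | $2^{n_c}n_c!$ | $1/n_c$ | $1/n_c$ |
| A. Butterfly and Walsh | $n_c$ a power of 2 | $2n_c^2$ | $1/n_c$ | $1/n_c$ |
| B. Cubic | $n_c$ a power of 2 | $2n_c$ | $\le3/n_c$ | $\le\sqrt{3/n_c}$ |
| C. Modulated shifts | non-explicit | $O(n_c\log^4n_c)$ | $\le C/n_c$ | $\le C/n_c$ |
| D. Unmodulated | $n_c$ a prime power, zero-sum rows | $n_c(n_c-1)$ | $1/(n_c-1)$ | $1/(n_c-1)$ |

The three consequences follow by inserting the table into (5) and (6). The subsections below establish the table.

### A. Butterfly Permutations and Walsh Modulations

Let $n_c=2^q$, and index the columns by $\mathbb F_2^q$. Define the real Pauli matrices
$$W_{a,b}\,e_x=(-1)^{b\cdot x}e_{x+a},\qquad a,b\in\mathbb F_2^q.$$
The permutation $x\mapsto x+a$ is realized by a butterfly network with one control bit per layer. The circuit of [1] also uses one control bit per layer.

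Take $Q=\pm W_{a,b}$, with $a$, $b$ and the sign independent and uniform. The sign centers the law. Averaging $(Qy)(Qy)^\top$ over $b$ cancels its off-diagonal entries, and averaging over $a$ equalizes its diagonal entries. Hence $\Sigma(y)=\|y\|^2I/n_c$.

### B. Cubic Dictionary

Identify $\mathbb F_2^q$ additively with the field of $n_c$ elements. Take $Q=\pm W_{a,a^3}$, with $a$ and the sign independent and uniform. We have
$$W_{a,a^3}^\top W_{a',a'^3}=\pm W_{a+a',\,a^3+a'^3}.$$
For $v\ne0$, the equation $a^3+(a+v)^3=b$ is quadratic in $a$, so it has at most two solutions. This is the classical differential property of the cube map [18]. Thus each index $(v,b)$ arises from at most two ordered pairs $a\ne a'$.

The matrices $W_{v,b}/\sqrt{n_c}$ form an orthonormal basis for the Frobenius inner product. For unit $y$, Parseval's identity applied to $yy^\top$ gives $\sum_{v,b}\langle y,W_{v,b}y\rangle^2=n_c$. With $Q'$ an independent copy of $Q$,
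$$\|\Sigma(y)\|_F^2=\mathbb E\langle Qy,Q'y\rangle^2\le\frac{n_c+2n_c}{n_c^2}=\frac3{n_c}.$$
The bound on $\rho$ follows from (4).

### C. Modulated Cyclic Shifts

Let $b=\lceil\log^4n_c\rceil$ and $N=bn_c$. Index the columns modulo $n_c$. Given signs $\varepsilon_{k,x}$, put
$$W_ke_x=\varepsilon_{k,x}e_{x+k},\qquad1\le k\le N.$$
Stack these matrices into an order-three tensor. Its fibers in the three directions contain at most $b$, $1$ and $1$ nonzero entries, respectively.

If the signs are replaced by independent standard Gaussians, Boedihardjo's inequality (A4) bounds the expected injective norm by $C(\sqrt b+\log^2N)\le C\sqrt b$. By Jensen's inequality, the same bound holds for independent uniform signs, up to a factor $\sqrt{\pi/2}$. We can therefore fix signs such that
$$\sum_{k=1}^N\langle v,W_ky\rangle^2\le Cb\qquad\text{for all unit }v,y.$$
The uniform law on $\{\pm W_k\}$ then has $\sigma^2\le\rho\le Cb/N=C/n_c$. This dictionary depends only on $n_c$.

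### D. Permutations Without Modulation

Let $\mathcal R=\mathbf 1^\perp$. Let $Q$ permute the columns by a uniform affine map $x\mapsto ax+b$, $a\ne0$, of the field with $n_c$ elements. By transitivity, $\mathbb EQy=0$ on $\mathcal R$.

By double transitivity, $\Sigma(y)$ has constant diagonal and constant off-diagonal entries. It annihilates $\mathbf 1$ and has trace $\|y\|^2$. Hence
$$\Sigma(y)=\frac{\|y\|^2}{n_c-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{n_c}\Big).$$
This completes the proof of Theorem 2. ∎

## V. OPTIMALITY ANALYSIS

### A. Second Moments and Dictionary Size

***Theorem 3:*** Fix a pattern law, $s$, $d$, $0<t\le1$ and $0<\delta\le e^{-6}$. If $\Phi$ is a $(t,\delta,d)$-embedding for all sufficiently large $n_r$, then
$$s\ge c(d+\ell)\Big(\frac{\sigma^2}{t^2}+\frac\rho t\Big).\tag{11}$$
If also $m\le\kappa(d+\ell)/t^2$, then the Shannon entropy of $Q$ is at least $\log_2n_c-\log_2(C\kappa)$ bits. In particular, the dictionary has at least $cn_c/\kappa$ patterns.

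*Proof:* Fix a unit $y\in\mathcal R$, and divide $n_r=dn_0$ rows into $d$ equal bands. Let $v_a$ be the image equal to $y/\sqrt{n_0}$ on each row of band $a$, and zero elsewhere. These images are orthonormal.

As $n_0\to\infty$, the vectors $\Phi v_a$ converge in law to independent centered Gaussians with covariance $I_s\otimes\Sigma(y)/s$. Let $\theta=(\theta_b)$ list its eigenvalues, so that
$$\sum_b\theta_b=1,\qquad\|\theta\|=\frac{\|\Sigma(y)\|_F}{\sqrt s},\qquad\|\theta\|_\infty=\frac{\|\Sigma(y)\|}s.$$
The distortion on the span of the $v_a$ converges in law to $\|W\|$, where
$$W=\sum_b\theta_b(\gamma_b\gamma_b^\top-I_d)$$
and the $\gamma_b$ are independent standard Gaussian vectors in $\mathbb R^d$.

Let $p=\frac13\log(1/\delta)\ge2$. We use three lower bounds:

- A direct computation gives $\mathbb E\|We_1\|^2=(d+1)\|\theta\|^2$.
- The difference of two independent copies of $W_{11}$ has the law of $2\sum_b\theta_b\xi_b|\xi'_b|$, with independent standard Gaussians $\xi_b,\xi'_b$. Jensen's inequality in $\xi'$ gives $\|W_{11}\|_{L^p}\ge c\sqrt p\,\|\theta\|$.
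- Averaging out all summands except one with the largest $\theta_b$ gives $\|W\|_{L^p}\ge\|\theta\|_\infty\|\gamma_1\gamma_1^\top-I_d\|_{L^p}\ge\|\theta\|_\infty\max(d-1,cp)$.

Since $\ell\le d+3p$, they imply
$$\|W\|_{L^p}\ge c\big(\sqrt{d+\ell}\,\|\theta\|+(d+\ell)\|\theta\|_\infty\big).$$

By (A3), $\|W\|_{L^{2p}}\le3\|W\|_{L^p}$. The Paley–Zygmund inequality applied to $\|W\|^p$ then gives
$$\mathbb P\big(\|W\|>\tfrac12\|W\|_{L^p}\big)\ge(1-2^{-p})^2\,9^{-p}\ge12^{-p}>\delta.$$
By the portmanteau theorem, the embedding property forces $t\ge\frac12\|W\|_{L^p}$. Choosing $y$ to attain first $\sigma$ and then $\rho$ proves (11).

Finally, let $H$ be the entropy of $Q$, and $Q'$ an independent copy. Then
$$\sigma^2\ge\mathbb E\langle Qy,Q'y\rangle^2\ge\mathbb P(Q=Q')\ge2^{-H}.$$
The assumption on $m=sn_c$ and (11) give $n_c\sigma^2\le C\kappa$, which proves the entropy bound. ∎

Thus, for $s\ge C\ell/t$ and $\delta\le e^{-6}$, conditions (5) and (11) characterize up to constants the pattern laws that work for all image heights.

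### B. Tail Exponent

*Proposition 1:* Suppose that $Qe_1$ is uniform on the signed coordinate vectors, as it is for [1] and for dictionaries A, B and C. Let $n_r\ge2$, $0<t\le1/2$, $st\ge1$ and $mt^2\ge1$. Then some unit image with two nonzero pixels satisfies
$$\mathbb P(\|\Phi u\|^2-1>t)\ge\tfrac1{16}\exp\big(-64st\log(1+tn_c)\big).$$

*Proof:* Take $u_1=u_2=e_1/\sqrt2$, with all other rows zero. Then $s(\|\Phi u\|^2-1)=\sum_{i=1}^s\xi_i$. The $\xi_i$ are independent, with a common law $\mu$ that gives mass $1/(2n_c)$ to each of $\pm1$ and the rest to $0$.

Let $\mu'$ be the mixture of $\mu$, with weight $1-2t$, and the point mass at $1$, with weight $2t$. Under $\mu'$ the sum has mean $2st$ and variance at most $s/n_c+2st\le3s^2t^2$. By Cantelli's inequality, it exceeds $st$ with probability at least $1/4$.

The function $\phi(x)=x\log x-x+1$ is bounded by both $(x-1)\log x$ and $(x-1)^2$. Using the first bound at the atom $1$ and the second elsewhere,
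$$\mathrm{KL}(\mu'\|\mu)=\mathbb E_\mu\,\phi\Big(\frac{d\mu'}{d\mu}\Big)\le2t\log(1+4tn_c)+4t^2\le16t\log(1+tn_c).$$
Inequality (A5), applied to the product laws, concludes the proof. ∎

The exponent in (6) therefore has the correct order in this range. For fixed $s$ and $t$, the failure probability decays only polynomially in $n_c$, which excludes an exponent proportional to $mt^2$.

### C. Worst-Case Images

***Theorem 4:*** Suppose that $Q$ and $-Q$ have the same law and that $\rho=1/n_c$. For an image $u$, put $a=(\|u_j\|)_j$. Let $\Pi$ be SparseStack with $n_r$ columns and $s$ blocks of $n_c$ rows. For every integer $p\ge1$,
$$\big|\mathbb E(\|\Phi u\|^2-\|u\|^2)^p\big|\le\mathbb E(\|\Pi a\|^2-\|a\|^2)^p.$$
For the matrix of [1] and for dictionary A, equality holds on images supported in one column.

*Proof:* By independence and the multinomial formula, it suffices to treat $s=1$. Discard the zero rows and put $\xi_j=Q_{1j}u_j/a_j$. The error is $\sum_{j\ne k}a_ja_k\langle\xi_j,\xi_k\rangle$.

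As in [3], expand its $p$th power over multigraphs on the rows. All coefficients are nonnegative. By symmetry, a graph with a vertex of odd degree contributes zero. The other expectations factor over connected components. For $\Pi$, a connected component with $v$ vertices, all of even degree, contributes $n_c^{1-v}$. We show that its contribution for $\Phi$ is no larger in absolute value.

Choose an Euler circuit $j_0,j_1,\dots,j_q=j_0$, and put $M_j=\xi_j\xi_j^\top$. The product over the edges equals
$$\xi_{j_0}^\top M_{j_1}\cdots M_{j_{q-1}}\xi_{j_0}.$$
Condition on $\xi_{j_0}$, and view the expectation as an $L^2$ inner product with a constant unit vector at each end. Each $M_j$ acts as an orthogonal projection.

For $j\ne j_0$, the averaging operator $E_j$ over $\xi_j$ fixes constants and commutes with every $M_k$ and $E_k$, $k\ne j$. We may thus insert $E_j$ just before the first occurrence of $M_j$ and just after the last. We have
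$$\|M_jE_j\|^2=\|E_jM_j\|^2=\|E_jM_jE_j\|\le\rho.$$
Each vertex $j\ne j_0$ therefore supplies a factor at most $\rho$, whether it occurs once or several times. All remaining factors are contractions, so the expectation is at most $\rho^{v-1}=n_c^{1-v}$ in absolute value.

In the stated equality cases, $\Phi u$ and $\Pi a$ have the same law. ∎

## VI. DISCUSSION AND CONCLUSION

The modulation and permutation scheme of [1] attains the Nelson–Nguyen parameters, and it keeps them with a dictionary of nearly linear size in the image width. Three limitations remain:

1) *Dictionary size.* For the JLL, the cubic dictionary matches the lower bound up to a constant factor. For general subspaces there is a gap of $\log^4n_c$, and dictionary C is not explicit. These counts concern the patterns available to one row, rather than the seed length of the whole matrix.
2) *Snapshots.* We have not shown that the term $\ell/t$ in (5) is optimal for $d>1$, and the absolute constants have not been evaluated.
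3) *Circuit model.* The patterns are drawn independently and the measurements are exact. The particular deterministic generator and the quantizer of [1] are not covered.

## APPENDIX

**(A1)** *Nets* [20]. The unit sphere of $\mathbb R^d$ contains a set $\mathcal N$ with $|\mathcal N|\le9^d$ such that $\|W\|\le2\max_{x,x'\in\mathcal N}|x^\top Wx'|$ for every $d\times d$ matrix $W$.

**(A2)** *Gaussian moments* [20]. For a standard Gaussian vector $\gamma$, a fixed matrix $M$ and $q\ge1$, we have $\|M\gamma\|_{L^q}\le\|M\|_F+C\sqrt q\,\|M\|$. A scalar standard Gaussian has $L^q$ norm between $c\sqrt q$ and $C\sqrt q$.

**(A3)** *Hypercontractivity* [21]. A Gaussian polynomial $F$ of degree at most $k$ satisfies $\|F\|_{L^q}\le(q-1)^{k/2}\|F\|_{L^2}$ for $q\ge2$. This extends to Euclidean-valued $F$ by Minkowski's inequality. If $F$ lies in the second Wiener chaos, then $\|F\|_{L^q}\le\frac{q-1}{p-1}\|F\|_{L^p}$ for $1<p\le q$. This extends to coefficients in any normed space by positivity of the Ornstein–Uhlenbeck semigroup.

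**(A4)** *Injective norm* [19, Theorem 1.1]. Let $Y$ be an order-three tensor with side lengths at most $N$ and entries $b_{ijk}\gamma_{ijk}$, where the $b_{ijk}$ are fixed and the $\gamma_{ijk}$ are independent standard Gaussians. Let $f$ be the largest Euclidean norm of a fiber of $(b_{ijk})$. Then
$$\mathbb E\max_{\|x\|=\|y\|=\|z\|=1}\langle Y,x\otimes y\otimes z\rangle\le C\big(f+\log^2N\,\max|b_{ijk}|\big).$$

**(A5)** *Change of measure.* For probability laws $\mathbb P,\mathbb P'$ and an event $\mathcal E$, the data processing inequality gives $\mathbb P'(\mathcal E)\log(1/\mathbb P(\mathcal E))\le\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2$.
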